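\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{booktabs}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\ceiling}[1]{\lceil #1\rceil}
\newcommand{\floor}[1]{\lfloor #1\rfloor}
\newcommand{\head}{\operatorname{head}}
\newcommand{\dep}{\operatorname{depth}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}

\title{Convex Skip Sequences and Lower Bounds for\\
  Round-Optimal Broadcast on Circulant Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  We study how far the round-optimal broadcast schedules of Tr\"aff
  (2024) extend beyond the circulant graph for which they were
  designed. The task is to broadcast $n$ indivisible, uncoded blocks
  among $p$ one-ported processors in $n-1+q$ rounds, where
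  $q=\ceiling{\log_2 p}$. In each round all processors send along the
  same skip, and the rounds cycle through $q$ skips.

  Consider skips $1=s_0<s_1<\cdots<s_{q-1}$ and $s_q=p$ with
  $s_{k+1}\leq 2s_k$. We construct round-optimal schedules whenever
  the increments $s_{k+1}-s_k$ are nondecreasing. Within this class of
  sequences, this convexity condition is necessary and sufficient for
  all prefixes to have schedules of Tr\"aff's canonical form.

  We also prove lower bounds that assume no particular form of
  schedule. The standard pattern $1,2,4,\ldots,2^{q-1}$ needs at least
  $n+q$ rounds, for every $n>q$ and every starting skip, for
  asymptotically at least one twelfth of the even $p$ between
  consecutive powers of two. The same bound holds for infinitely many
  $p$ whenever the pattern cycles through the first $q$ terms of a
  fixed integer sequence. Thus some skip must depend on $p$. One such
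  skip is enough: powers of two followed by one of two possible last
  skips are round-optimal for all $p$ and $n$, with schedules
  computable in $O(\log p)$ time per processor.
\end{abstract}

\section{Introduction}

Many collective operations for message-passing systems are implemented
on circulant graphs: in each round, every processor $v$ sends to
processor $(v+s)\bmod p$ for a common \emph{skip} $s$. Since such a
pattern looks the same from every processor, broadcasts from different
roots can share their communication rounds. This paper is about which
skips allow a pipelined broadcast in the optimal number of rounds.

We use the one-ported, send-receive model. One of $p\geq 2$ processors,
the root, holds $n$ indivisible blocks that all others must obtain. In
a round, a processor can send one block that it held at the start of
the round, and can receive one block. Blocks are never combined or
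encoded. With $q=\ceiling{\log_2 p}$, at least $n-1+q$ rounds are
needed, since some block does not leave the root before round $n$ and
the number of its holders at most doubles per round. Several algorithms
attain this bound in fully connected
networks~\cite{BarNoy00,Jia09,KwonChwa95}.

Tr\"aff and Ripke~\cite{TraffRipke08} attained it on the circulant
graph whose skips arise by repeatedly halving $p$ and rounding up.
Tr\"aff~\cite{Traff22,Traff24} reduced the time for computing these
schedules to $O(\log p)$ per processor, and used their symmetry for
all-broadcast and for commutative reduction and reduce-scatter. All
these results concern this one skip sequence. The best known circulant
pattern is a different one, the \emph{straight doubling} or
dissemination pattern $1,2,4,\ldots,2^{q-1}$~\cite{Bruck97,Hensgen88}.
For a single block the two are equally fast, and non-pipelined
reduce-scatter also works with either~\cite{Traff25}. It is natural to
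ask whether there is similar freedom under pipelining. To our
recollection, the question of which other circulant graphs can be used
is raised in Tr\"aff's earlier report~\cite{Traff23}. A related gap is
pointed out in~\cite{Traff24}: a schedule for $p$ processors extends to
$2p$ processors, but no similar step is given for $2p-1$.

We first identify the property of the skips on which the schedules
rest. Let $1=s_0<\cdots<s_q=p$ with $s_{k+1}\leq 2s_k$, and call the
sequence \emph{convex} if its increments are nondecreasing. We show that
a simple greedy rule gives a round-optimal schedule for every convex
sequence, the halving sequence being one example. The schedule is
\emph{canonical}: it has the form and the baseblocks used
in~\cite{Traff24}. Conversely, if all prefixes of a sequence have
canonical schedules, then the sequence is convex
(Theorem~\ref{thm:convex}). This gives the exact range of the extension
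step. A convex sequence for $p$ processors extends to $p'$ processors,
$2^q<p'\leq 2p$, with a canonical schedule if and only if
$p'\geq 2p-s_{q-1}$.

We then turn to lower bounds. Straight doubling has a schedule satisfying
the correctness conditions of~\cite{Traff24}, with any choice of
baseblocks, if and only if $p\geq\frac34 2^q$
(Theorem~\ref{thm:threshold}). For a constant fraction of the even $p$,
for instance $p=134$, no algorithm of any form can broadcast $n>q$ blocks
in $n-1+q$ rounds while cycling through these skips, wherever the cycle
is started (Theorem~\ref{thm:doubling}). A pattern can therefore be
optimal for one block from every starting skip, and yet fail to be
optimal for all large $n$. Other fixed skips do not help: if the
pattern for each $p$ cycles through the first $q$ terms of one integer
sequence, the same failure occurs for infinitely many $p$
(Theorem~\ref{thm:oblivious}). We know of no earlier lower bounds of
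this kind. On the other hand, it suffices to let the last skip take one
of two values depending on $p$, and the $O(\log p)$ schedule computation
is then retained (Theorem~\ref{thm:oneskip}).

\section{Schedules for Convex Skip Sequences}
\label{sec:schedules}

Processors are integers taken modulo $p$, and the root is $0$.
Communication proceeds in \emph{phases} of $q$ rounds. In round $k$ of
a phase, $0\leq k<q$, processor $v$ receives from $v-s_k$. Each phase has
$q$ blocks of its own, numbered $0,\ldots,q-1$, and the root sends block
$k$ in round $k$.

We restate the schedules of~\cite{Traff24} in terms of sets. Each
non-root processor $v$ has a \emph{baseblock}
$b(v)\in\{0,\ldots,q-1\}$, and in round $k$ receives a \emph{symbol}
$c_k(v)\in\{0,\ldots,q\}$. A symbol $j<q$ stands for block $j$ of the
previous phase, written $j-q$ in~\cite{Traff24}. The symbol $q$ stands
for block $b(v)$ of the current phase. Let
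\[
  A_k(v)=\{b(v),c_0(v),\ldots,c_{k-1}(v)\}
\]
be the symbols that $v$ has before round $k$. For the root, put
$b(0)=q$ and $A_k(0)=\{q\}$ for all $k$. These data form a
\emph{schedule} if the following hold for all non-root $v$ and all
$k<q$.
\begin{enumerate}
\item\label{c:have} The sender has the symbol:
  $c_k(v)\in A_k(v-s_k)$.
\item\label{c:all} All symbols are collected:
  $A_q(v)=\{0,\ldots,q\}$. Equivalently, every round brings a new
  symbol, so that $|A_k(v)|=k+1$ throughout.
\item\label{c:base} Baseblocks are consistent: if $c_k(v)=q$, then
  $b(v)=k$ when $v=s_k$, and $b(v)=b(v-s_k)$ otherwise.
\end{enumerate}

A schedule broadcasts any number $n$ of blocks in $n-1+q$
rounds~\cite[Theorem~1 and the discussion after it]{Traff24}. Indeed, by
induction every processor ends a phase with all blocks of earlier phases
and its baseblock of that phase. Align the $n$ blocks so that the last
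one is block $0$ of the final phase, let the other blocks of that phase
be copies of it, and omit the rounds before the first real block leaves
the root. The applications to all-broadcast and commutative reductions
in~\cite{Traff24} use only a schedule and the circulant symmetry, so
they carry over to the schedules below.

\subsection{Skips and baseblocks}

We call a sequence $1=s_0<s_1<\cdots<s_q=p$ with $q=\ceiling{\log_2 p}$
\emph{admissible} if $s_{k+1}\leq 2s_k$ for all $k<q$. The term $s_q$ is
not used as a skip. The \emph{increments} are $d_k=s_{k+1}-s_k$, so
$1\leq d_k\leq s_k$. The sequence is \emph{convex} if
$d_0\leq d_1\leq\cdots\leq d_{q-1}$. The halving sequence
$s_k=\ceiling{s_{k+1}/2}$ is admissible, and it is convex since
$d_k=\floor{s_{k+1}/2}$.

\begin{observation}
  \label{obs:size}
  In an admissible sequence, $2^{k-1}<s_k\leq 2^k$ for $0\leq k\leq q$.
  Hence each prefix $s_0,\ldots,s_k$, $k\geq1$, is admissible for $s_k$
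  processors. If the sequence is also convex, then $d_k>s_{k-2}$ for
  $2\leq k<q$.
\end{observation}
The first bounds follow from $p/2^{q-k}\leq s_k\leq 2^ks_0$. For the
last, $2d_k\geq s_{k+1}-s_{k-1}>2^{k-1}\geq 2s_{k-2}$.

The \emph{canonical baseblocks} of an admissible sequence are those of
\cite[Algorithm~3]{Traff24}:
\[
  b(s_k)=k,\qquad b(s_k+y)=b(y)\quad\text{for } 0<y<d_k,\ 0\leq k<q.
\]
A schedule is \emph{canonical} if it has these baseblocks and each $v$
with $s_k\leq v<s_{k+1}$ receives the symbol $q$ in round $k$.
Condition~\ref{c:base} is then automatic.

Extend $b$ to all integers with period $p$, and read it as an infinite
word. Let $W_k$ be the word $b(1)\cdots b(s_k-1)$. All its letters are
smaller than $k$, and
\begin{equation}
  \label{eq:word}
  W_{k+1}=W_k\,k\,P_k,
\end{equation}
where $P_k$ is the prefix of $W_k$ of length $d_k-1$. For
$0\leq k\leq q$, let $\head_k(v)$ be the largest integer $x\leq v$ with
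$b(x)\geq k$.

\begin{lemma}
  \label{lem:word}
  The canonical baseblocks of an admissible sequence satisfy:
  \begin{itemize}
  \item[(a)] If $x=\head_k(v)$, then $b(x+1)\cdots b(v)$ is a prefix
    of $W_k$. In particular, $v-x<s_k$.
  \item[(b)] If $b(x)=j$, the letters strictly between positions
    $x-s_j$ and $x$ spell $W_j$. Moreover, $b(x-s_j)>j$ if $j<q$, and
    $b(x-s_j)=q$ if $j=q$.
  \end{itemize}
\end{lemma}
\begin{proof}
  The infinite word is $\cdots qW_q\,qW_q\cdots$. For (a), it suffices
  that every maximal run of letters smaller than $k$ in $W_i$ is a
  prefix of $W_k$, for $k\leq i\leq q$. This holds for $i=k$, and
  \eqref{eq:word} carries it from $i$ to $i+1$ because the middle letter
  $i$ ends any such run.

  In (b), the case $j=q$ is immediate. For $j<q$, it suffices that each
  letter $j$ in $W_i$ is preceded by a copy of $W_j$ which either begins
  the word or follows a larger letter. We use induction on $i$. In
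  $W_{i+1}$ the claim holds for the middle letter. A letter of $P_i$ has
  the same left context as in $W_i$, with the beginning of the word
  replaced by the larger letter $i$.
\end{proof}

\subsection{The greedy schedule}

\begin{algorithm}
  \caption{Computing a canonical schedule for a convex, admissible
    sequence. Initially $A_0(v)=\{b(v)\}$, and $A_k(0)=\{q\}$ for all
    $k$.}
  \label{alg:greedy}
  \begin{algorithmic}
    \For{$k=0,\ldots,q-1$}
    \For{$v=1,\ldots,p-1$}
    \State $u\gets v-s_k$;\quad $x\gets\head_k(u)$
    \If{$u-x<d_k$ \textbf{and} $b(x)\notin A_k(v)$}
    \State $c_k(v)\gets b(x)$ \Comment Rule 1
    \Else
    \State $c_k(v)\gets\min\bigl(A_k(u)\setminus A_k(v)\bigr)$
    \Comment Rule 2
    \EndIf
    \State $A_{k+1}(v)\gets A_k(v)\cup\{c_k(v)\}$
    \EndFor
    \EndFor
  \end{algorithmic}
\end{algorithm}

Throughout this subsection the sequence is admissible and convex. The
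construction is Algorithm~\ref{alg:greedy}, and Table~\ref{tab:nine}
shows an example. For $p=2^q$ only Rule~1 is used, and it is the
circulant counterpart of the hypercube schedule of Johnsson and
Ho~\cite{JohnssonHo89}. In general we must show that the set in Rule~2
is never empty, and that the symbol $q$ arrives in the right round.

\begin{table}[ht]
  \caption{The schedule for $p=9$, $q=4$ and skips $1,2,4,6$. Entries
    chosen by Rule~2 are underlined.}
  \label{tab:nine}
  \begin{center}
    \begin{tabular}{lcccccccc}
      \toprule
      $v$      & 1 & 2 & 3 & 4 & 5 & 6 & 7 & 8\\
      $b(v)$   & 0 & 1 & 0 & 2 & 0 & 3 & 0 & 1\\
      \midrule
      $c_0(v)$ & 4 & 0 & 1 & 0 & 2 & 0 & 3 & 0\\
      $c_1(v)$ & 1 & 4 & 4 & 1 & 1 & 2 & 2 & 3\\
      $c_2(v)$ & 3 & 3 & \underline{3} & 4 & 4 & \underline{1}
               & \underline{1} & 2\\
      $c_3(v)$ & \underline{2} & \underline{2} & \underline{2}
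               & 3 & 3 & 4 & 4 & 4\\
      \bottomrule
    \end{tabular}
  \end{center}
\end{table}

Say that the algorithm is \emph{correct up to $k$} if all its choices in
rounds $i<k$ are defined and satisfy
$c_i(v)\in A_i(v-s_i)\setminus A_i(v)$, and the following invariants
hold for all $i\leq k$ and all integers $v$:
\begin{itemize}
\item[(I)] $b(\head_i(v))\in A_i(v)$.
\item[(II)] If $j\leq q$ and $v-\head_j(v)\geq s_i$, then
  $A_i(v)\subseteq\{0,\ldots,j-1\}$.
\end{itemize}
Invariant (I) says that large symbols travel fast enough, and (II) that
they do not travel too fast.

Two non-root processors have equally many symbols before each round. So
the sender has something new for the receiver as soon as the receiver
has a symbol that the sender lacks. The invariants will supply a new
symbol in all but one situation. Call a non-root $v$ \emph{critical} in
round $k$ if $H=\head_k(v)$ satisfies
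\[
  b(H)=k+1 \quad\text{and}\quad v-X<2s_k, \qquad\text{where }
  X=H-s_{k+1}.
\]
The next lemma is the only place where convexity is used.

\begin{lemma}
  \label{lem:critical}
  Suppose the algorithm is correct up to $k<q$. Let $v$ be critical in
  round $k$, and let $u=v-s_k$. Then $u-\head_k(u)\geq d_k$, and
  $A_k(u)\setminus A_k(v)$ contains a symbol smaller than $k$.
\end{lemma}
\begin{proof}
  By Lemma~\ref{lem:word}(b), the letters between $X$ and $H$ spell
  $W_{k+1}$, and $b(X)\geq k+1$. Put $y=u-X=(v-H)+d_k$. Then
  $d_k\leq y<s_k$, so $\head_k(u)=X$, which proves the first claim.

  Choose $l$ with $s_l\leq y<s_{l+1}$. Then $l\leq k-1$, and
  $l\geq k-2$ by Observation~\ref{obs:size}. The processor $u$ is not
  the root, and $\head_{l+1}(u)=X$. By (II), the $l+1$ symbols of
  $A_l(u)$ are $0,\ldots,l$. It remains to show that $v$ lacks one of
  them.

  We claim that $A_k(v)$ contains $l+1,\ldots,k+1$. It contains $k+1$
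  by (I). Let $l<i\leq k$, and note that $i\geq k-1$. Position $X+s_i$
  has letter $i$, and its distance from $v$ is
  \[
    \delta=v-(X+s_i)=s_k+y-s_i .
  \]
  Since $0<y<s_i\leq s_k$, we have $0<\delta<s_k$. Choose $g$ with
  $s_g\leq\delta<s_{g+1}$, so that $g\leq k-1\leq i$. In round $g$,
  processor $v$ received from $X+s_i+y'$, where $y'=\delta-s_g<d_g$.
  By convexity $y'<d_i$, so the $y'$ letters after position $X+s_i$ are
  $b(1),\ldots,b(y')$. They are smaller than $g$ because $y'<s_g$.
  Hence $\head_g(v-s_g)=X+s_i$, at distance $y'<d_g$ from the sender.
  Either $v$ already had $i$, or Rule~1 delivered it in round $g$. This
  proves the claim.

  Of the $k+1$ symbols in $A_k(v)$, at least $k+1-l$ thus exceed $l$.
  At most $l$ of them lie in $\{0,\ldots,l\}$.
\end{proof}

\begin{lemma}
  \label{lem:greedy}
  For a convex, admissible sequence, Algorithm~\ref{alg:greedy}
  computes a canonical schedule.
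\end{lemma}
\begin{proof}
  The algorithm is correct up to $0$, since $A_0(v)=\{b(v)\}$. Assume it
  is correct up to $k<q$. For the root, (I) is trivial and (II) is
  vacuous. Fix a non-root $v$ and let $u=v-s_k$.

  \emph{The choice in round $k$, and invariant (I).}
  Whenever Rule~1 applies, its symbol is in $A_k(u)$ by (I). Let
  $H=\head_k(v)$, $j=b(H)$ and $X=H-s_j$. By Lemma~\ref{lem:word},
  $X\leq u<H$ and $\head_j(u)=X$.

  Suppose $j=k$. Then $b(X)>k$, so $\head_{k+1}(v)=X$ and
  $s_k\leq v-X<s_{k+1}$. Thus $u-X<d_k$, and (II) gives
  $A_k(v)\subseteq\{0,\ldots,k\}$. Rule~1 applies and delivers $b(X)$,
  which establishes (I) for $k+1$.

  Suppose $j>k$. Then $\head_{k+1}(v)=H$, so (I) for $k+1$ follows from
  (I) for $k$. We check that $A_k(u)\setminus A_k(v)$ is nonempty. If
  $u-X\geq s_k$, then $u$ is not the root and $j\notin A_k(u)$ by (II).
  But $j\in A_k(v)$ by (I), and the two sets have equal size, so the
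  difference is nonempty. If $u-X<s_k$, then
  $s_j\leq v-X<2s_k\leq2^{k+1}$. Observation~\ref{obs:size} gives
  $j=k+1$, so $v$ is critical and Lemma~\ref{lem:critical} applies.

  \emph{Invariant (II).}
  Now let $j\leq q$ be arbitrary, put $X=\head_j(v)$, and suppose
  $v-X\geq s_{k+1}$. Then $j\geq k+2$ by Lemma~\ref{lem:word}(a), and
  $\head_j(u)=X$. By (II), $A_k(v)\subseteq\{0,\ldots,j-1\}$, so we need
  only show $c_k(v)<j$. If $u-X\geq s_k$, this follows from (II) for $u$.
  Otherwise $s_{k+1}\leq v-X<2s_k<s_{k+2}$. The letters after $X$ up to
  $v$ form a prefix of $W_j$. Hence position $X+s_{k+1}$ has letter
  $k+1$, and the fewer than $s_k$ letters following it up to $v$ are
  smaller than $k$. So $v$ is critical. By Lemma~\ref{lem:critical},
  Rule~2 is used and selects a symbol smaller than $k$.

  The algorithm is therefore correct up to $q$, which gives
  Conditions~\ref{c:have} and~\ref{c:all}. Finally, let
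  $s_k\leq v<s_{k+1}$. Then $\head_q(v)=\head_{k+1}(v)=0$. By (II),
  $q\notin A_k(v)$, and by (I), $q\in A_{k+1}(v)$. Thus $c_k(v)=q$, as
  required.
\end{proof}

\subsection{The need for convexity}

Let $N_k=1+s_0+\cdots+s_{k-1}$. In an admissible sequence,
$s_k\leq N_k\leq2^k$, with equalities as long as the skips double
exactly. Tracing a symbol backwards by Condition~\ref{c:have} gives the
following.

\begin{observation}
  \label{obs:reach}
  In any schedule, each symbol of $A_k(v)$ equals $b(x)$ for some $x$
  with $v-N_k<x\leq v$.
\end{observation}

\begin{lemma}
  \label{lem:necessary}
  If an admissible sequence with $q\geq2$ has a canonical schedule, then
  $d_{q-1}\geq d_{q-2}$, and $d_k\geq d_{k-1}-(N_{k-1}-s_{k-1})$ for
  $1\leq k\leq q-2$.
\end{lemma}
\begin{proof}
  Suppose the inequality for $d_k$ fails, where $1\leq k\leq q-1$. Take
  $u=s_k-1$ and $v=u+s_k$, and put $y=v-s_{k+1}=s_k-1-d_k$. Then
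  $s_{k-1}\leq y<s_k$. If $k\leq q-2$, then also $y\geq N_{k-1}$, and
  $s_{k+1}<v<s_{k+2}$. If $k=q-1$, then $v$ is processor $y$. In both
  cases $v$ is not the root, and $c_k(v)\neq q$.

  We have $u\geq2^{k-1}\geq N_{k-1}$. By Observation~\ref{obs:reach},
  $A_{k-1}(u)$ contains only letters of $W_k$. In round $k-1$, processor
  $u$ receives $q$. Hence $A_k(u)\subseteq\{0,\ldots,k-1,q\}$.

  Likewise $v-N_{k-1}\geq s_k$, so the symbols of $A_{k-1}(v)$ are
  letters at positions in $(s_k,v]$. The only letter there that is at
  least $k$ is $k+1$, at position $s_{k+1}$. This symbol is not in
  $A_{k-1}(v)$. For $k\leq q-2$ the reason is that $y\geq N_{k-1}$. For
  $k=q-1$ it is the symbol $q$, which processor $y$ receives only in
  round $k-1$. The $k$ symbols of $A_{k-1}(v)$ are therefore
  $0,\ldots,k-1$. So $u$ has no new symbol other than $q$ for $v$ in
  round $k$, a contradiction.
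\end{proof}

For running times we use a word RAM with $\Theta(\log p)$-bit words, on
which the lowest set bit of a word can be found in constant time.

\begin{theorem}
  \label{thm:convex}
  An admissible sequence $s_0,\ldots,s_q$ is convex if and only if, for
  every $k$ with $1\leq k\leq q$, the prefix $s_0,\ldots,s_k$ has a
  canonical schedule for $s_k$ processors. For a convex, admissible
  sequence, the schedule for all $p$ processors can be computed in
  $O(p\log p)$ total time, and it broadcasts any $n$ blocks in $n-1+q$
  rounds.
\end{theorem}
\begin{proof}
  Prefixes of a convex sequence are convex, so Lemma~\ref{lem:greedy}
  gives one direction. The first inequality of
  Lemma~\ref{lem:necessary}, applied to every prefix, gives the other.
  For the running time, store the sets as bit vectors and find the heads
  by one scan per round.
\end{proof}

The same two lemmas determine how far below $2p$ the doubling step
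of~\cite[Observation~2]{Traff24} can go when the earlier skips are kept.

\begin{corollary}
  Let $s_0,\ldots,s_q=p$ be admissible and convex, and let
  $2^q<p'\leq2p$. The sequence $s_0,\ldots,s_q,p'$ has a canonical
  schedule for $p'$ processors if and only if $p'\geq2p-s_{q-1}$.
\end{corollary}

\subsection{Powers of two with one changed skip}

Most skips of the halving sequence vary with $p$. Convexity allows us to
fix all but one of them.

\begin{theorem}
  \label{thm:oneskip}
  For $p\geq2$, let $s_k=2^k$ for $k\leq q-2$, and let
  \[
    s_{q-1}=
    \begin{cases}
      2^{q-1} & \text{if } p\geq 3\cdot2^{q-2},\\
      3\cdot 2^{q-3} & \text{otherwise.}
    \end{cases}
  \]
  These skips have a canonical schedule. Each processor can compute what
  it sends and receives in the $q$ rounds of a phase in $O(\log p)$
  time, without communication.
\end{theorem}
\begin{proof}
  The sequence is admissible. In the first case its increments are
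  $1,2,\ldots,2^{q-2}$ followed by $p-2^{q-1}\geq2^{q-2}$. In the second
  case $q\geq3$, and they are $1,2,\ldots,2^{q-3}$, then $2^{q-3}$, and
  then $p-3\cdot2^{q-3}>2^{q-3}$. So Lemma~\ref{lem:greedy} applies.

  We show by induction that all rounds $k\leq q-3$ use Rule~1. Let
  $u=v-s_k$, $x=\head_k(u)$ and $j=b(x)$. We have $u-x<s_k=d_k$. Suppose
  $j\in A_k(v)$. Then $j=b(x')$, where $x'=v$ or
  $x'=\head_i(v-s_i)>v-2s_i$ for some $i<k$. Thus $u<x'\leq v$. Position
  $x'-s_j$ is at most $u$ and has a letter at least $j\geq k$, so
  $x'-s_j\leq x<x'$. By Lemma~\ref{lem:word}(b), $b(x)=j$ is possible
  only if $j=q$ and $x'-x=p$. But $x'-x<2s_k<p$. Hence Rule~1 applies.

  For $0\leq w<p$ and $k\leq q-3$ we have
  $\head_k(w)=2^k\floor{w/2^k}$. Except at $w=0$ and $w=s_{q-1}$, the
  value $b(w)$ is the index of the lowest set bit of $w\bmod s_{q-1}$.
  The only positions in $[0,p)$ that can have a letter at least $q-2$
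  are $0$, $s_{q-2}$, $s_{q-1}$ and $s_{q-1}+s_{q-2}$. So all heads and
  letters take constant time. The symbols that any given processor sends
  and receives in rounds $k\leq q-3$, and its set $A_{q-2}$, thus take
  $O(q)$ time. Its last two received symbols are determined by the sets
  $A_{q-2}$ of at most four processors. Its last two sent symbols are
  found by the same computation for the two receivers.
\end{proof}

\section{Lower Bounds}
\label{sec:lower}

We now show that the change of the last skip in
Theorem~\ref{thm:oneskip} cannot in general be omitted. Throughout this
section, we write $h=2^{q-1}$ and $p=h+r$ with $0<r\leq h$. A skip of $h$
is then the same as a skip of $-r$.

\subsection{Schedules for straight doubling}

For schedules in the sense of Section~\ref{sec:schedules}, the threshold
in Theorem~\ref{thm:oneskip} is exact.

\begin{theorem}
  \label{thm:threshold}
  The skips $1,2,\ldots,2^{q-1}$ have a schedule, canonical or not, if
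  and only if $p\geq3\cdot2^{q-2}$.
\end{theorem}
\begin{proof}
  Sufficiency is part of Theorem~\ref{thm:oneskip}. Suppose $r<h/2$ and
  that a schedule exists. By Condition~\ref{c:base}, baseblock $k$
  spreads from processor $s_k$ in rounds after round $k$. So only
  processor $h\equiv-r$ has baseblock $q-1$. In rounds $0,\ldots,q-2$,
  the symbol $q-1$ can reach only processors $-r+D$ with $0\leq D<h$,
  and it must follow the binary digits of $D$ from the lowest upwards.

  Let $t$ be the least power of two larger than $r$. Then $t\leq2r$ and
  $t\leq h/2$. Reaching $v=h-t$ requires $D=(h-t)+r$. After the digits of
  $r$, this route is at the root, which never forwards the symbol $q-1$.
  In the last round, $v$ receives from $v+r$. Reaching that processor
  would require $D=h-t+2r$, which lies in $[h,p)$. So $v$ never receives
  the symbol $q-1$.
\end{proof}

\subsection{Arbitrary algorithms on a fixed pattern}

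From now on we fix only the communication pattern. A \emph{broadcast on}
integer skips $s_0,\ldots,s_{q-1}$ uses them in this cyclic order,
starting with any one of them. In a round with skip $s$, each processor
$v$ may send any block it holds to $v+s$, or stay idle. The choices need
not be periodic, and may depend on $p$ and $n$ in any way.

The idea is to find a moment at which many processors hold only one
recent block each. For half of them there are only two candidates for
that block. The next round forces the two candidates to alternate with
period $2r$, while shared transmissions force equalities at distances
that are powers of two. A related reduction from two-source multicast to
graph coloring is used in network coding~\cite{FragouliSoljanin06}.

We prove the obstruction for a slight generalization of straight
doubling. Assume that for some $m\geq1$ and some $t=2^i$:
\begin{itemize}
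\item $|s_0|,\ldots,|s_{m-1}|$ are $1,2,\ldots,2^{m-1}$ in some order,
  $|s_k|=2^k$ for $m\leq k\leq q-2$, and $s_{q-1}=h$;
\item $r$ is a multiple of $2^m$, and $0<r<t\leq h/4$. In particular,
  $m<i\leq q-3$.
\end{itemize}
Let $I_k$ be the set of integer subset sums of $s_0,\ldots,s_{k-1}$. For
$m\leq k\leq q-1$, it is an interval of $2^k$ integers, each with a
unique representation. The interval
\[
  V=I_{q-1}\cup(I_{q-1}-r)
\]
has $p$ elements, which we use as the names of the processors. Let
\[
  J=V\setminus\bigl(I_{q-2}\cup(I_{q-2}-r)\bigr).
\]
This is an interval of $h/2$ integers at one end of $V$, and it does not
contain the root. For $x\in J$, let $\dep(x)\in[0,h/2)$ be the distance
from $x$ to that end of $V$.

Call an integer \emph{marked} if the element of $I_m$ congruent to it
modulo $2^m$ uses $s_0$ in its representation. An element of $I_{q-1}$
is marked exactly when its own representation uses $s_0$. Adding a
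multiple of $2^m$, such as $r$, preserves being marked.

\begin{lemma}
  \label{lem:parity}
  Under these assumptions, suppose some broadcast on
  $s_0,\ldots,s_{q-1}$ delivers $n>q$ blocks in $n-1+q$ rounds. Let $y$
  be marked, with $y,y+r\in I_i$. Consider the integers
  \begin{equation}
    \label{eq:class}
    x=y+s_i+w+s_{q-2},\qquad w\text{ a subset sum of }
    s_{i+1},\ldots,s_{q-3}.
  \end{equation}
  They form an arithmetic progression in $J$ with difference $2t$ and
  $h/(4t)$ terms, and $\floor{\dep(x)/r}$ has the same parity for all of
  them.
\end{lemma}
\begin{proof}
  The difference and length follow from $|s_k|=2^k$. For each $x$
  in~\eqref{eq:class}, the representations of both $x$ and $x+r$ use
  $s_{q-2}$. So neither is in $I_{q-2}$, and $x\in J$. Each such $x$ is
  marked.

  Number the rounds from $1$, and let $\tau\leq q$ be the first round
  using $s_{q-1}$. There are at least $2q$ rounds, so rounds
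  $\tau,\ldots,\tau+q$ all take place. Modulo $p$, their skips are
  \[
    -r,\ s_0,\ s_1,\ \ldots,\ s_{q-2},\ -r .
  \]
  Call a block \emph{early} if the root sent it before round $\tau$, and
  \emph{late} otherwise. There are at most $\tau-1$ early blocks. We
  examine the state just before round $\tau+q$.

  \emph{Routes.} A late block held by a non-root $x\in V$ has come from
  the root through a chain of transmissions in increasing rounds from
  $\tau,\ldots,\tau+q-1$. The skips of this chain form a subset of
  $-r,s_0,\ldots,s_{q-2}$. Their sum lies in $V$, and so equals $x$ as an
  integer. Hence there are at most two possible routes to $x$. The
  \emph{direct route} follows the representation of $x$, if
  $x\in I_{q-1}$. The \emph{detour} takes $-r$ and then follows the
  representation of $x+r$, if $x+r\in I_{q-1}$.

  \emph{One late block per processor.} All routes to a given $x\in J$
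  end with the same transmission, along $s_{q-2}$. So $x$ holds at most
  one late block. Only $n-\tau$ rounds remain, so $x$ must hold at least
  $\tau$ blocks. It follows that $x$ holds all early blocks and exactly
  one late block $\ell(x)$, and that it must receive a new block in every
  remaining round. In round $\tau+q$ it receives from $x+r$. Therefore
  \begin{equation}
    \label{eq:differ}
    \ell(x)\neq\ell(x+r)\qquad\text{whenever } x,x+r\in J .
  \end{equation}

  \emph{Alternation.} A detour can deliver only the block that the root
  sent in round $\tau$. The direct route to a marked processor can
  deliver only the block that the root sent in round $\tau+1$. So $\ell$
  takes at most two values on marked processors. The processors of depth
  less than $r$ have only direct routes if $J$ is at the upper end of
  $V$, and only detours if it is at the lower end. Hence $\ell$ is
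  constant on the marked ones among them. By~\eqref{eq:differ}, two
  marked processors in $J$ have the same late block if and only if their
  values of $\floor{\dep(x)/r}$ have the same parity.

  \emph{A shared transmission.} For every $x$ in~\eqref{eq:class}, both
  routes are at $y$ before the round with skip $s_i$, and both use the
  transmission from $y$ to $y+s_i$ in that round. Thus $\ell(x)$ is the
  block sent in this transmission, for all these $x$. The parities are
  therefore equal.
\end{proof}

For example, take $p=134$ with straight doubling, so that $r=6$, and let
$t=8$ and $y=1$. Processors $89$ and $121$ obtain their late block
through the same transmission from $1$ to $9$. Processors $125$ and
$127$ have only direct routes, and hold equal late blocks. But $89$ is
six steps of length $6$ from $125$, whereas $121$ is one such step from
$127$. So $89$ and $121$ must hold different late blocks, a
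contradiction.

\begin{theorem}
  \label{thm:doubling}
  Let $p=h+r$ be even, where $h=2^{q-1}$, and let
  $t=2^{\ceiling{\log_2 r}}$. If $h(t-r)>2t^2$, then every broadcast of
  $n>q$ blocks on the skips $1,2,\ldots,2^{q-1}$ takes at least $n+q$
  rounds. As $q\to\infty$, the fraction of even $p\in(2^{q-1},2^q]$
  satisfying this condition tends to $1/12$.
\end{theorem}
\begin{proof}
  Put $e=t-r$. The condition gives $e>0$, and $e<t/2<r$ by the choice of
  $t$. Hence $h>4t$, and $r$ and $e$ are even. Suppose $n-1+q$ rounds
  suffice. We apply Lemma~\ref{lem:parity} with $m=1$. The marked
  integers are the odd ones, $J=[h/2,h)$, and $\dep(x)=h-1-x$.

  For an even $f$ with $0\leq f<e$, take $y=e-1-f$. It is odd, and
  $y,y+r\in[0,t)$. The depths of the processors~\eqref{eq:class} are
  \[
    2jt+r+f=(2j+1)r+(2je+f),\qquad 0\leq j<h/(4t).
  \]
  For $j=0$, the value of $\floor{\dep(x)/r}$ is $1$. We get a
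  contradiction if some choice of $j$ and $f$ has $r\leq2je+f<2r$.

  Let $j$ be least with $(2j+1)e>r$. Then $j\geq1$. The condition
  $he>2t^2$ is equivalent to $(h/(2t)-1)e>r$, so $j<h/(4t)$. By
  minimality, $2je\leq r+e<2r$. Now $f=\max(0,r-2je)$ is even, is less
  than $e$, and has the required property.

  For the density, write $t=h/2^k$ with $k\geq3$. The condition holds
  for $2^{-k-1}<r/h<2^{-k}-2\cdot4^{-k}$. These intervals have total
  length $\sum_{k\geq3}(2^{-k-1}-2\cdot4^{-k})=1/12$.
\end{proof}

\subsection{Skips that do not depend on the number of processors}

Finally, we allow any fixed integer skips, of any sign and size. The
requirement to serve $2^q-1$ and $2^q$ processors already forces them
into the form covered by Lemma~\ref{lem:parity}.

\begin{theorem}
  \label{thm:oblivious}
  For every infinite sequence of integers $s_0,s_1,\ldots$, there are
  infinitely many $p$ such that, with $q=\ceiling{\log_2 p}$, no
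  broadcast on $s_0,\ldots,s_{q-1}$ delivers $n$ blocks in $n-1+q$
  rounds for any $n>q$.
\end{theorem}
\begin{proof}
  Suppose instead that every sufficiently large $p$ has such a broadcast
  for some $n>q$. Some block does not leave the root in the first $n-1$
  rounds, and the last $q$ rounds use each skip once. So every residue
  modulo $p$ is a subset sum of $s_0,\ldots,s_{q-1}$.

  First take $p=2^q-1$ with $q$ large, and fix $k<q$. Let $S$ be the set
  of residues that are subset sums of the other $q-1$ skips. Then
  $|S|\leq(p+1)/2$, and $S\cup(S+s_k)$ contains all residues. Put
  $g=\gcd(s_k,p)$. Adding $s_k$ permutes the residues in $g$ cycles of
  odd length $p/g$, and $S$ must contain at least $(p/g+1)/2$ elements of
  each. Thus $|S|\geq(p+g)/2$, and $g=1$. Every odd prime divides $2^q-1$
  for infinitely many $q$. It follows that every $|s_k|$ is a power of
  two.

  Next take $p=2^q$ with $q$ large. The $2^q$ subset sums must be
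  distinct modulo $p$. So $|s_0|,\ldots,|s_{q-1}|$ are distinct and less
  than $2^q$, which means that they are $1,2,\ldots,2^{q-1}$ in some
  order. Choose $m\geq1$ such that this holds for all $q\geq m$. Then
  $|s_k|=2^k$ for all $k\geq m$.

  Now let $q\geq m+7$ be large, and take $r=3\cdot2^m$, $t=4\cdot2^m$
  and $p=2^{q-1}+r$. Negating all processor numbers and skips if
  necessary, we may assume $s_{q-1}=h$. With $i=m+2$, there are $t-r=2^m$
  consecutive integers $y$ with $y,y+r\in I_i$, and one of them is
  marked. The progression of Lemma~\ref{lem:parity} has $h/(4t)\geq4$
  terms. It thus includes depths $\delta$, $\delta+2t$, $\delta+4t$ and
  $\delta+6t$ for some $\delta$. Since $2t=8r/3$, the three successive
  increases of $\floor{\dep(x)/r}$ are each $2$ or $3$, and they sum
  to $8$. One of them is odd, contradicting the lemma.
\end{proof}

\section{Summary}

The round-optimal schedules of~\cite{Traff24} extend from the halving
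sequence to all convex, admissible skip sequences. Among admissible
sequences, these are exactly the ones whose prefixes all have canonical
schedules. The dependence of the skips on $p$ can be reduced to a choice
between two values for the last skip. It cannot be removed: for uncoded
broadcast, cycling through the first $\ceiling{\log_2 p}$ terms of any
fixed sequence costs at least one extra round for infinitely many $p$
and all $n>\ceiling{\log_2 p}$. For straight doubling, this happens for
a constant fraction of all $p$.

Several questions remain. For a single $p$, with no requirement on the
prefixes, there is a gap between convexity and the necessary condition
of Lemma~\ref{lem:necessary}. We have an $O(\log p)$ time computation per
processor for the skips of Theorem~\ref{thm:oneskip}, but not for every
convex sequence. The lower bounds do not cover reordering the skips as a
function of $p$, beyond the choice of the starting skip. Finally, we do
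not know whether $n+\ceiling{\log_2 p}$ rounds always suffice on the
straight doubling pattern.

\end{document}
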